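\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{fam}{Game family description}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Winning Streaks Characterize Approximate Loss-Bounded\\
Learnability in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly plays a zero-sum game, knowing only a family that
contains it. The opponent knows the game. The learner observes the
opponent's actions and its own payoffs. Conitzer and Sandholm asked
which families can be learned at a given cumulative loss. We answer
this question up to a polynomial for their nonguaranteed approximate
notion of learnability, for every family with countable action sets
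and bounded payoffs. The loss is governed by the \emph{streak number}
$S$: the number of consecutive rounds for which the opponent can keep
beating, by a given margin, every strategy that the learner has used.
Up to an arbitrarily small change $\eta$ in the precision, and factors
polynomial in $1/\eta$ and $\log S$, the optimal loss lies between $S$
and $S^2$. The exponent $2$ is optimal.

When payoffs lie in a fixed finite set, we deduce that the infimum of
the achievable precisions depends only on the expected payoffs. When
the players share a set of unlabeled actions hidden among infinitely
many duds, $S$ can be replaced by a static quantity, the \emph{depth}
of the games. For win/lose games played on two boards with duds, this
gives a zero--one law governed by the Littlestone dimension. We also
determine the cost of the two guaranteed notions exactly, for families
with a finite payoff set and a common value. Nonguaranteed learning
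with precision exactly zero remains open.
\end{abstract}

\section{Introduction}

A newcomer who sits down against an expert will lose for a while. How
much it loses need not have anything to do with the size of the game.
To keep winning, the expert must keep finding answers to what the
newcomer does, and each answer may give something away. One would like
to know which property of a game determines the total cost.

Conitzer and Sandholm~\cite{CS} made this question precise with the
BL-WoLF framework (bounded loss, win or learn fast). The learner knows
a family of zero-sum games, the opponent knows which member is being
played, and the learner is charged its cumulative shortfall from the
value. They defined four notions of learnability, according to whether
the bound is guaranteed or holds in expectation, and whether a loss of
$\eps$ per round is forgiven. They analyzed five example families and
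asked for general characterizations of the families that can and
cannot be learned at a given cost.

Most later work gives sufficient conditions. Adversarial bandit
algorithms~\cite{ACFS} apply when the learner has few actions.
Algorithms that exploit a fixed finite payoff matrix are given
in~\cite{OLO,MJR,Zhang}, and Jin, Liu and Yu~\cite{JLY} treat
structured classes. Bounds based on decision-estimation
coefficients~\cite{FKQR,AK} are very general, but leave a gap that
depends on the difficulty of estimating a model in the class. For
bandits, which are games where the opponent has one action, Hanneke
and Wang~\cite{HW1} characterize learnability under arbitrary noise by
a \emph{maximin volume}. They also treat adversarial noisy
bandits~\cite{HW2}. In neither setting is there an opponent whose
actions can be observed and learned from. Brukhim et al.~\cite{BPDS}
show that no combinatorial dimension of the usual kind characterizes
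even bandit learnability.

Another line of work studies learning by imitation in symmetric games.
The copycat strategies of~\cite{FKT,AC} need no payoff information,
but their bounds grow with the number of actions. Duersch, Oechssler
and Schipper~\cite{DOS} determine when one particular imitation rule
can be exploited forever.

In this paper we show that, up to a polynomial, the learner only has
to prepare for opponents that never let up. Such an opponent must, in
every round, beat all the strategies that the learner has used so far.
Let $S(\eps)$ be the time needed to end such a streak when the margin
is $\eps$. Let $\Lambda(\eps)$ be the optimal expected loss when $\eps$
per round is forgiven. For every family with countable action sets and
bounded payoffs, Theorem~\ref{th:main} gives
\[
S(\eps+\eta)=O\!\left(\frac{\Lambda(\eps)+1}{\eta^2}\right),
\qquad
\Lambda(\eps+\eta)=\widetilde O\!\left(\frac{S(\eps)^2}{\eta^4}\right).
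\]
Neither bound involves the number of actions or of games, and the
value need not be known. The square is necessary
(Theorem~\ref{th:needles}).

A learner that only has to end streaks can be very crude. If the
payoff set is finite, it need not look at its payoffs at all, at an
exponential price (Theorem~\ref{th:blind}). If the players share
unlabeled actions hidden among duds, it can simply repeat the
opponent's last action. This gives a characterization in which neither
learners nor repeated play appear: the cost is polynomially equivalent
to the length of the longest \emph{ladder} of strategies, each of which
beats all the actions used below it (Theorem~\ref{th:depth}).

Several ideas are borrowed. Littlestone~\cite{Lit} showed that the
cost of online classification is the longest run of mistakes that an
adversary can force, and our result on guaranteed learning is a direct
adaptation of his argument. Assos et al.~\cite{AADDF} run a no-regret
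algorithm in phases on a growing pool, using full feedback and an
oracle, and bound the number of phases by a threshold dimension;
triangular subgames also appear in~\cite{HLM}. The device of guessing
payoffs is from~\cite{HW1}. Our central lemma rests on the principle,
familiar from Raz~\cite{Raz}, that conditioning on an event barely
changes a random coordinate of a long sample. We do not address
computation.

Section~\ref{se:def} fixes the model. Section~\ref{se:g} treats
guaranteed learning, and Section~\ref{se:n} proves the main theorem.
Section~\ref{se:duds} applies it to families with duds and shows that
its exponent is optimal.

\section{Basic definitions}\label{se:def}

\subsection{The stage game and the family}

Player 1 (the learner) and player 2 (the opponent) have countable
action sets $A$ and $B$. A \emph{game} assigns to each $(a,b)$ a
distribution on $[-1,1]$ for player 1's payoff. Its mean is $u(a,b)$,
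extended bilinearly to mixed strategies. The \emph{value} is
$V=\sup_x\inf_b u(x,b)$. A strategy $x$ is \emph{$\eps$-maximin} if
$\inf_b u(x,b)\ge V-\eps$. A \emph{family} is any nonempty set of games
on the same action sets. A mixed strategy is \emph{simple} if it is
uniform on a finite multiset of actions.

\subsection{Strategies and loss in the repeated game}

In each round the players move simultaneously. The \emph{record} of
the round is $z=(a,b,r,w)$: the two actions, the payoff, and an
independent public coin $w$, uniform on $[0,1]$. A \emph{history} is a
sequence of records. A \emph{learning strategy} $\sigma$ is a
measurable map from histories to mixed strategies. Player 2 knows the
game and $\sigma$. The \emph{loss} over $N$ rounds is
$\sum_{t\le N}(V-r_t)$.

\begin{defin}[\cite{CS}]
A family is \emph{approximately BL-WoLF-learnable} with loss $l\ge0$
and precision $\eps\ge0$ if some learning strategy keeps the expected
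loss over $N$ rounds at most $l+\eps N$, for all $N$, all games in the
family and all opponents. We write $\Lambda(\eps)\in[0,\infty]$ for the
infimum of such $l$.
\end{defin}

Coins, public or private, do not affect $\Lambda$. Player 1 can always
dispense with them by drawing each action from its conditional law
given the past actions and payoffs (Kuhn's theorem). We use private
coins freely in upper bounds on $\Lambda$, together with the following
result.

\begin{thm}[Known; \cite{ACFS}, {\cite[Section 3.2]{BC}}]\label{th:exp3}
Fix $n$, $K\ge2$ and $\delta\in(0,1)$. In each of $n$ rounds, an
adversary who sees the past chooses rewards in $[-1,1]$ for $K$ arms.
Simultaneously an algorithm picks one arm, and it sees only that arm's
reward. With probability at least $1-\delta$, the algorithm Exp3.P
earns at least the total reward of the best arm minus
$O(\sqrt{nK\ln(K/\delta)})$.
\end{thm}

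All constants in $O(\cdot)$ are absolute.

\section{Guaranteed BL-WoLF-learnability}\label{se:g}

We start with the easy case. In this section all games have the same
value $V$, and all payoffs lie in a fixed finite set.

A game is \emph{consistent} with an outcome $(a,b,r)$ if it gives $r$
positive probability at $(a,b)$. A set of games is \emph{solved} if one
strategy is $\eps$-maximin for all its members. Guaranteed learnability
with loss $l$ and precision $\eps$~\cite{CS} means that, for every game
and opponent, the cumulative loss almost surely stays at most $l$ up to
and including the round in which the set of consistent games becomes
solved. The exact guaranteed notion is the case $\eps=0$.

\begin{defin}
A \emph{defeat} is an outcome $(a,b,r)$ with $r<V$. A \emph{defeat
tree} for a set $\mathcal K$ of games is either a single leaf or, if
$\mathcal K$ is unsolved, a root with one edge for each $a\in A$. That
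edge carries a defeat $(a,b,r)$ consistent with some game of
$\mathcal K$, and leads to a defeat tree for the games of $\mathcal K$
consistent with it. Every branch must be finite. The \emph{weight} of
the tree is the least total loss along a branch, and
$W_\eps(\mathcal K)$ is the supremum of the weights.
\end{defin}

The least total exists, because only finitely many totals lie below any
given bound.

\begin{thm}\label{th:guar}
A family $\mathcal F$ with a common value and a finite payoff set is
guaranteed learnable with loss $l\ge0$ and precision $\eps\ge0$ if and
only if $W_\eps(\mathcal F)\le l$.
\end{thm}

\begin{proof}
Given a defeat tree and a learning strategy, descend the tree, always
following an action that the strategy plays with positive probability.
Some game is consistent with the resulting branch. In that game, if
player 2 plays the branch's actions, the branch occurs with positive
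probability. All its proper prefixes leave the game unsolved, so $l$ is
at least the weight of the tree.

Conversely, let $\mathcal K$ be unsolved with
$W_\eps(\mathcal K)<\infty$. There is an action $a$ such that every
possible defeat $(a,b,r)$ lowers $W_\eps$ by at least $V-r$. Otherwise
we could join one offending defeat and subtree for each $a$ into a tree
of weight greater than $W_\eps(\mathcal K)$. Player 1 plays such an
action, and updates $\mathcal K$ only after defeats. The other rounds
have nonpositive loss. Hence the loss stays at most
$W_\eps(\mathcal F)$ until $\mathcal K$ is solved. The games consistent
with the full history form a subset of $\mathcal K$, so they are solved
no later.
\end{proof}

\section{Nonguaranteed approximate BL-WoLF-learnability}\label{se:n}

The last proof discards the rounds that went well. For expected loss
this fails, for three reasons. Even a maximin strategy may be defeated
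half the time, so one round does not show whether a strategy is being
beaten. The value is unknown, so a long run of rounds does not show it
either. Finally, rounds selected by how things turned out form a biased
sample, and the opponent can influence the selection. We show that
streaks nevertheless determine the cost.

\subsection{Definition}

\begin{defin}
Suppose that in round $t$ player 1 uses the mixed strategy $x_t$ and
player 2 uses the simple strategy $y_t$. An \emph{$\eps$-streak of
length $T$} occurs if
\[
u(x_s,y_t)\le V-\eps\qquad\text{for all }1\le s\le t\le T.
\]
The \emph{streak number} $S(\eps)$ of a family is the least $T$ for
which some learning strategy limits the probability of this event to
$1/2$, in every game and against every opponent. It is infinite if
there is no such $T$.
\end{defin}

Player 1 is not charged for its losses here, and need not notice that
the streak has ended.

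Fix a game, $\sigma$, $\eps$ and $T$. For a history $h$, let $X(h)$ be
the set of strategies $\sigma(h')$, where $h'$ ranges over the prefixes
of $h$ of length less than $T$ (including $h$ itself if $|h|<T$). A
simple strategy $y$ \emph{refutes} $h$ if $u(x,y)\le V-\eps$ for all
$x\in X(h)$. Put $\Phi(h)=1$ if $|h|=T$, and otherwise
\begin{equation}\label{eq:phi}
\Phi(h)=\sup_{y\text{ refutes }h}\ \E\,\Phi(hz),
\end{equation}
where $z$ is the record of one round of $\sigma(h)$ against $y$, and
$\sup\emptyset=0$. The suprema are over countable sets, so $\Phi$ is
measurable. By backward induction, $\Phi(\emptyset)$ is the supremum
over opponents of the probability of a streak.

We will also use \emph{restarting}. If $\sigma$ limits the probability
of a streak of length $T$ to $p$, then $j$ fresh runs of $\sigma$ limit
the probability of a streak of length $jT$ to $p^j$. Indeed, the long
streak restricts to a streak in each run.

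\subsection{A central lemma}

\begin{lemma}\label{le:central}
Let $\sigma$ be a learning strategy, $T\ge1$ and $0<\eta\le1/2$. There
is a strategy for
\[
N_0=O\!\left(T^2\eta^{-4}\log(2T/\eta)\right)
\]
rounds, depending only on $\sigma$, $T$ and $\eta$, with the following
property. For every game and every $\eps\ge0$ such that $\sigma$ limits
the probability of an $\eps$-streak of length $T$ to $\eta$, its
expected loss against any opponent is at most $(\eps+40\eta)N_0$.
\end{lemma}

\begin{proof}
Let $\Theta=\{-1,-1+\eta,-1+2\eta,\dots\}\cap[-1,1]$ and
$J=|\Theta|\le3/\eta$. For a sufficiently large absolute constant $C$,
put
\[
K=JT,\quad P=\lceil T/\eta\rceil,\quad \delta=\eta/P,\quad
\rho=\eta/J,\quad n=\lceil CK\eta^{-2}\ln(K/\delta)\rceil .
\]
Play is divided into $P$ phases of $n$ rounds, and $N_0=Pn$.

\medskip\noindent\emph{The strategy.}
For each $\theta\in\Theta$, player 1 keeps a copy of $\sigma$ with its
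own history $h_\theta$, initially empty. The copy \emph{retires} when
$|h_\theta|=T$. At the start of a phase, the \emph{pool} is
$\bigcup_\theta X(h_\theta)$. Player 1 starts a new run of Exp3.P whose
arms are the members of the pool, repeated if necessary to make $K$
arms.

In each round, player 1 privately and independently chooses the type of
the round.
\begin{itemize}
\item For each $\theta$, with probability $\rho$ the round is a
\emph{$\theta$-probe}. Player 1 plays $\sigma(h_\theta)$, or anything if
that copy has retired, and stores the record. Exp3.P is given reward
$0$.
\item With the remaining probability $1-\eta$, player 1 plays the pool
member chosen by Exp3.P and reports the payoff to it.
\end{itemize}
Let $\bar r$ be the average payoff of the phase. At the end of the
phase, every unretired copy with $\bar r\le\theta$ and at least one
probe \emph{advances}: it appends to $h_\theta$ the record of one of its
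probes from this phase, chosen uniformly at random.

\medskip\noindent\emph{The copy that matters.}
If $V-\eps-5\eta<-1$, every round has loss below $\eps+5\eta$ and we are
done. Otherwise choose $\theta^*\in\Theta$ with
\[
V-\eps-6\eta<\theta^*\le V-\eps-5\eta .
\]
We show that this copy is unlikely to retire. With $\Phi$ as
in~\eqref{eq:phi} for the true game, use the potential
\[
\Psi(h)=\ln(1+\Phi(h))\in[0,\ln2].
\]
It is at most $\eta$ at the empty history and equals $\ln2$ at
retirement.

Condition on the start of a phase and write $h=h_{\theta^*}$. If
$|h|<T$, define
\[
g(b)=\E\left[\frac{1+\Phi(hz)}{1+\Phi(h)}\right]-1,
\]
where $z$ is the record of one round of $\sigma(h)$ against $b$.
By~\eqref{eq:phi},
\begin{equation}\label{eq:g}
\E_{b\sim y}\,g(b)\le0\qquad\text{whenever $y$ refutes $h$.}
\end{equation}
Let $b_t$, $r_t$ and $z_t$ be player 2's action, the payoff and the
record in round $t$ of the phase. Call the phase \emph{typical} if the
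following hold.
\begin{enumerate}
\item[(i)] There are at most $2\eta n$ probes, and at least $\rho n/2$
of them are $\theta^*$-probes.
\item[(ii)] For every $x$ in the pool,
$\sum' u(x,b_t)\le\sum' r_t+\eta n$, where $\sum'$ ranges over the
rounds that are not probes.
\item[(iii)] If $|h|<T$, then
\[
\sum_{t\text{ a }\theta^*\text{-probe}}\bigl(\Psi(hz_t)-\Psi(h)\bigr)
\le\rho\sum_{t=1}^n g(b_t)+\ln(1/\delta).
\]
\end{enumerate}

\noindent\emph{A phase is typical with probability at least
$1-5\delta$.}
Since $\rho n\ge CT\eta^{-1}\ln(1/\delta)$, Chernoff bounds show that
(i) fails with probability at most $2\delta$.

For (ii), imagine that in each non-probe round every arm independently
draws an action and a payoff against $b_t$. In a probe round, give every
arm reward $0$. Given the past, this reward vector is independent of the
arm that Exp3.P picks. By Theorem~\ref{th:exp3}, except with probability
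$\delta$, no arm's total exceeds $\sum' r_t+\eta n/2$. By the
Azuma--Hoeffding inequality, except with probability
$Ke^{-\eta^2n/8}\le\delta$, each arm $x$ has total at least
$\sum' u(x,b_t)-\eta n/2$.

For (iii), let $R_t=(1+\Phi(hz_t))/(1+\Phi(h))$ if round $t$ is a
$\theta^*$-probe, and $R_t=1$ otherwise. The type of the round is
independent of the past and of $b_t$. Therefore
\[
\E[R_t\mid\text{past},b_t]=1+\rho g(b_t)\le e^{\rho g(b_t)}.
\]
It follows that $\prod_t R_te^{-\rho g(b_t)}$ has expectation at most
$1$. By Markov's inequality it exceeds $1/\delta$ with probability at
most $\delta$. Taking logarithms gives (iii).

\medskip\noindent\emph{The potential barely grows.}
Suppose that the phase is typical and the copy $\theta^*$ advances. Let
$y$ be uniform on $b_1,\dots,b_n$. By (i) and (ii), every $x$ in the
pool satisfies
\[
u(x,y)\le\bar r+5\eta\le\theta^*+5\eta\le V-\eps .
\]
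Thus $y$ refutes $h$. By~\eqref{eq:g}, the right side of (iii) is at
most $\ln(1/\delta)$. The appended record is chosen uniformly from at
least $\rho n/2$ probes, after the phase is over. So the conditional
expected increase of $\Psi$ is at most
\[
\frac{2\ln(1/\delta)}{\rho n}\le\frac{\eta}{T}.
\]
The copy advances at most $T$ times, and an atypical phase increases
$\Psi$ by less than $1$. Hence the final potential has expectation at
most $\eta+\eta+5\delta P=7\eta$. The copy therefore retires with
probability at most $7\eta/\ln2\le11\eta$.

\medskip\noindent\emph{The loss.}
With probability at least $1-16\eta$, all phases are typical and the
copy does not retire. In that event, fewer than $T\le\eta P$ phases have
$\bar r\le\theta^*$. These phases lose at most $2$ per round, and the
others lose at most $\eps+6\eta$ per round on average. The overall
average loss is then at most $\eps+8\eta$. The complementary event adds
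at most $32\eta$ to its expectation.
\end{proof}

\subsection{The characterization}

\begin{thm}\label{th:main}
For every family, every $\eps\in[0,2]$ and every $\eta\in(0,1/2]$,
\[
S(\eps+\eta)=O\!\left(\frac{\Lambda(\eps)+1}{\eta^2}\right)
\qquad\text{and}\qquad
\Lambda(\eps+\eta)=
O\!\left(\frac{S(\eps)^2}{\eta^4}\log^3\frac{2S(\eps)}{\eta}\right).
\]
\end{thm}

\begin{proof}
For the second bound, put $\eta'=\eta/40$. Restarting gives a strategy
that limits the probability of an $\eps$-streak of length
$T=S(\eps)\lceil\log_2(1/\eta')\rceil$ to $\eta'$. Apply
Lemma~\ref{le:central} with $\eta'$, and run the resulting strategy
afresh every $N_0$ rounds. Each complete run has expected loss at most
$(\eps+\eta)N_0$, and an incomplete run loses at most $2N_0$. Hence
$\Lambda(\eps+\eta)\le2N_0$.

For the first bound, let $\sigma$ achieve loss $l$ with precision
$\eps$, and put $N=\lceil2(l+1)/\eta\rceil$. Suppose that in some game
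an opponent achieves an $(\eps+\eta)$-streak of length $N$ with
probability $p$. Modify the opponent from the first round in which it
would violate the streak condition. From then on it plays an action $b$
with $u(x_t,b)\le V+\eta/4$, which exists by the definition of $V$. The
expected loss is $\E\sum_t(V-u(x_t,y_t))$, so
\[
p(\eps+\eta)N-\eta N/4\ \le\ l+\eps N\ \le\ (\eps+\eta/2)N.
\]
Thus $p\le1-\eta/(4(\eps+\eta))\le1-\eta/10$. Using
$\lceil10/\eta\rceil$ fresh runs reduces the probability to at most
$1/e$.
\end{proof}

\begin{cor}\label{co:threshold}
For every family,
$\inf\{\eps:\Lambda(\eps)<\infty\}=\inf\{\eps:S(\eps)<\infty\}$.
Moreover, as $\eps\to0$, $\Lambda(\eps)$ is bounded by a polynomial in
$1/\eps$ if and only if $S(\eps)$ is.
\end{cor}

\subsection{Ending streaks without seeing payoffs}

Call a learning strategy \emph{blind} if it ignores the payoffs in the
history. Define $S_0(\eps)$ like $S(\eps)$, but with blind strategies
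only. By~\eqref{eq:phi}, $S_0$ depends only on the expected payoff
functions of the games.

\begin{thm}\label{th:blind}
If all payoffs in the family lie in a set $U$ of size $q<\infty$, then
\[
S(\eps)\le S_0(\eps)\le2S(\eps)\,q^{S(\eps)}.
\]
\end{thm}

\begin{proof}
The first inequality is immediate. Let $\sigma$ attain
$T=S(\eps)<\infty$. The blind strategy splits each coin into a uniform
element of $U$ and an independent fresh coin. It feeds these to $\sigma$
in place of the payoff and the coin. Its value function $\Phi_0$, as a
function of the history fed to $\sigma$, satisfies~\eqref{eq:phi} with
the payoff in $z$ drawn uniformly from $U$.

This law of $z$ is at least $1/q$ times the true law, and the refuting
strategies are the same in both recursions. Backward induction gives
\[
1-\Phi_0(h)\ge q^{-(T-|h|)}\bigl(1-\Phi(h)\bigr).
\]
Hence $\Phi_0(\emptyset)\le1-q^{-T}/2$. Now use $2q^T$ fresh runs.
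\end{proof}

\begin{cor}\label{co:noise}
Let $\mathcal F$ have a finite payoff set and be approximately
BL-WoLF-learnable with precision $\eps$. Let $\mathcal F'$ consist of
all games with payoffs in $[-1,1]$ whose expected payoffs agree with
those of some game in $\mathcal F$. Then $\mathcal F'$ is approximately
BL-WoLF-learnable with every precision greater than $\eps$.
\end{cor}

\begin{proof}
By Theorems~\ref{th:main} and~\ref{th:blind}, $S_0(\eps')$ is finite for
$\mathcal F$ whenever $\eps'>\eps$. The two families have the same
$S_0$. Apply Theorem~\ref{th:main} to $\mathcal F'$, using $S\le S_0$.
\end{proof}

The finite payoff set is needed. Let player 2 have one action, and let
$k\ge1$ be unknown. Action $k$ pays $1$, action $0$ pays $-1/k$, and all
other actions pay $-1$. One round of action $0$ reveals the game, but
$S_0(1/2)=\infty$. So the version with $\pm1$ payoffs of the same means
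is not learnable with any precision below $1/2$.

\section{Families with duds}\label{se:duds}

Several examples in~\cite{CS} hide the useful actions among useless
ones, called duds. The bound obtained there for rock-paper-scissors
does not grow with the number of duds, while the bound for matching
pennies does. We now determine which games survive the addition of
infinitely many identical duds.

\begin{fam}
Let $\mathcal C$ be any class of finite games. In each of them both
players have the same action set $X$, which contains a \emph{dud}
$\bot$ satisfying $u(\bot,b)\le u(a,b)$ for all $a,b\in X$. In the
family \emph{$\mathcal C$-with-duds}, both players choose labels in
$\mathbb N$. Each action other than $\bot$ has exactly one label, and
all remaining labels stand for $\bot$.

\emph{Hidden from player 1:} the game in $\mathcal C$ and the labeling.
\end{fam}

\subsection{Ladders and depth}

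\begin{defin}
An \emph{$\eps$-ladder} of length $L$ in a game of $\mathcal C$ consists
of an action $a_0$ and simple strategies $y_1,\dots,y_L$, called
\emph{rungs}, such that for every $t$,
\[
u(a,y_t)\le V-\eps\qquad\text{for all }
a\in\{a_0\}\cup\bigcup_{s<t}\operatorname{supp}y_s .
\]
The \emph{depth} $D(\eps)$ is the supremum of the lengths of
$\eps$-ladders in games of $\mathcal C$.
\end{defin}

For lower bounds, call a learner \emph{confined} if it sees the true
names of player 2's actions, but may play only $\bot$ and actions that
player 2 has already played.

\begin{lemma}\label{le:hide}
Draw a game from a distribution on finitely many members of $\mathcal C$
with the same action set $X$. Let player 2 use fixed mixed strategies
$y_1,\dots,y_N$. If every confined learner has expected loss at least
$\lambda$, then $\mathcal C$-with-duds has
$\Lambda(\eps)\ge\lambda-\eps N$ for every $\eps\ge0$.
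\end{lemma}

\begin{proof}
Choose a uniformly random injection $\iota:X\to\{1,\dots,M\}$. Label
each action $a$ by $\iota(a)$, and let all other labels stand for
$\bot$. Player 2 plays $b$ by playing $\iota(b)$.

Given a learning strategy $\sigma$, a confined learner can draw $\iota$
itself and simulate $\sigma$. Whenever $\sigma$ picks a label that
player 2 has not yet shown, it plays $\bot$. The simulation agrees with
real play until such a label falls in $\iota(X)$. In the simulation, the
history depends on $\iota$ only through the labels already shown. The
other labels of $\iota(X)$ are conditionally uniform among those that
remain. So the two plays diverge with probability at most
$N|X|/(M-|X|)$.

The expected loss of $\sigma$, averaged over the game and $\iota$, is
therefore at least $\lambda-2N^2|X|/(M-|X|)$. Let $M\to\infty$.
\end{proof}

\begin{thm}\label{th:depth}
For $\mathcal C$-with-duds and $\eps\in[0,2]$, we have
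$\Lambda(\eps)\ge\eta D(\eps+\eta)$ for every $\eta>0$. For
$\eta\in(0,1/2]$,
\[
\Lambda(\eps+\eta)=
O\!\left(\frac{(D(\eps)+1)^2}{\eta^8}
\log^5\frac{D(\eps)+2}{\eta}\right).
\]
In particular, the family is approximately BL-WoLF-learnable with every
positive precision if and only if $D(\eps)<\infty$ for every $\eps>0$.
\end{thm}

\begin{proof}
For the lower bound, let player 2 use the rungs of an
$(\eps+\eta)$-ladder of length $L$, one per round. In round $t$, a
confined learner plays either an action in the support of an earlier
rung, or $\bot$, which does no better than $a_0$. Its expected loss is
thus at least $(\eps+\eta)L$. Lemma~\ref{le:hide} gives
$\Lambda(\eps)\ge\eta L$.

For the upper bound, write $D=D(\eps)<\infty$. We show that
\begin{equation}\label{eq:copy}
S_0(\eps+\eta)=
O\!\left(\frac{D+1}{\eta^2}\log\frac{D+2}{\eta}\right).
\end{equation}
Player 1 starts with any action $a_0$, and afterwards repeats player
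2's previous action. Consider $T=(D+1)k$ rounds, split into $D+1$ blocks
of length $k$. In an $(\eps+\eta)$-streak, every $y_t$ in a block holds
$a_0$, and every action of player 2 from earlier blocks, to at most
$V-\eps-\eta$.

Fix a block and one such action $a$. By the Azuma--Hoeffding inequality,
the sum of $u(a,b_t)-u(a,y_t)$ over the block exceeds $\eta k$ with
probability at most $e^{-\eta^2k/2}$. There are at most $(D+1)T$ such
sums. For a suitable $k=O(\eta^{-2}\log((D+2)/\eta))$, with probability
at least $1/2$ none of them exceeds $\eta k$. In that event a streak is
impossible, because the empirical distributions of the blocks would form
an $\eps$-ladder of length $D+1$. This proves~\eqref{eq:copy}.

Now apply~\eqref{eq:copy} and Theorem~\ref{th:main}, each with $\eta/2$.
\end{proof}

Consider a symmetric game, meaning that $u(a,b)=-u(b,a)$. Here $V=0$,
and no strategy beats every action in its own support. Each rung must
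therefore contain a new action, and the depth is at most $|X|-1$ for
every $\eps>0$. This covers rock-paper-scissors. In matching pennies,
where player 2 wins by matching, one action repeated forever gives
ladders of every length. So that game does not survive the duds.

\subsection{Specific game families}

The lower bound in Theorem~\ref{th:depth} can be of the right order.
Let the higher number win on $\{\bot=0,1,\dots,n\}$, with payoffs
$\pm1$ and equal numbers drawing. Then $D(\eps)=n$ for $0<\eps\le1$, and
switching to any action that beats it costs player 1 at most $n$.

We next show that the cost can also be nearly the square of the depth.
The idea is to add exceptions to this game. They are frequent enough to
break every long ladder, but too rare for player 1 to find in time.

\begin{fam}
Let $n=2^k$ with $k\ge1$. A \emph{window} is a set
$\{2^ij+1,\dots,2^i(j+2)\}$ with $0\le i\le k$ and $0\le j<2^{k-i}$. Let
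$Z$ be a set of pairs $(a,I)$, where $a\in\{1,\dots,n\}$ and $I$ is a
window. The game \emph{higher-number-with-upsets} has actions
$\bot,1,\dots,n$ and the following deterministic payoffs.
\begin{itemize}
\item $u(a,\bot)=0$ for all $a$, and $u(\bot,b)=-1$ for $b\ne\bot$.
\item For numbers $a$ and $b$, $u(a,b)=1$ if $a\ge b$ or if $(a,I)\in Z$
for some window $I\ni b$. Otherwise $u(a,b)=-1$.
\end{itemize}
\emph{Hidden from player 1:} the set $Z$ and the labeling.
\end{fam}

The value is $0$, since player 1 can play $n$ and player 2 can play
$\bot$.

\begin{thm}\label{th:needles}
For every $n=2^k\ge2$ there is a class $\mathcal C$ of these games such
that $D(\eps)=O(\sqrt n\log n)$ for all $\eps>0$, while
$\mathcal C$-with-duds has $\Lambda(1/2)\ge n/3$. Consequently the
exponent $2$ on $S$ in Theorem~\ref{th:main}, and on $D$ in
Theorem~\ref{th:depth}, cannot be lowered.
\end{thm}

\begin{proof}
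Each number lies in at most $2(k+1)$ windows. Each interval of $g$
consecutive numbers in $\{1,\dots,n\}$ lies in a window of size less than
$4g$: take the least $i$ with $2^i\ge g$. Fix one such window for every
interval. Put $\delta=1/(32(k+1))$, and include each pair $(a,I)$ in $Z$
independently with probability $\delta/|I|$.

\medskip\noindent\emph{Ladders are short.}
Consider a ladder of length $2\ell$ with any positive margin. Each rung
contains a number, because $u(a_0,y_t)<0$. Let $m_t$ be the largest
number in the support of $y_t$. For $t\ge2$ we have
$u(m_{t-1},y_t)<0$. Hence $m_t>m_{t-1}$, and $y_t$ puts more mass on
$(m_{t-1},m_t]$ than on $[1,m_{t-1}]$.

Let $g_t=m_t-m_{t-1}$, and let $I_t$ be the window chosen for
$(m_{t-1},m_t]$. If $(m_s,I_t)\in Z$ for some $s<t$, then
$u(m_s,y_t)>0$, which is impossible in a ladder. So $Z$ avoids all the
pairs $(m_s,I_t)$ with $s\le\ell<t\le2\ell$.

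Now fix a sequence $m_1<\dots<m_{2\ell}$. A window equals $I_t$ for at
most three values of $t$, because the corresponding intervals are
disjoint and each fills more than a quarter of it. Also
$\sum_{t>\ell}1/g_t\ge\ell^2/n$ by the Cauchy--Schwarz inequality. The
probability that $Z$ avoids all the pairs is therefore at most
\[
\exp\Bigl(-\frac{\ell}{3}\sum_{t>\ell}\frac{\delta}{4g_t}\Bigr)
\le\exp\Bigl(-\frac{\delta\ell^3}{12n}\Bigr).
\]
There are at most $n^{2\ell}$ sequences. Take the least $\ell$ with
$\delta\ell^2/(12n)\ge2\ln n+3$, so that $\ell=O(\sqrt n\log n)$. Except
with probability $e^{-3\ell}\le1/16$, the game has no ladder of length
$2\ell$ with any positive margin. Let $\mathcal C$ consist of the games
with this property.

\medskip\noindent\emph{Learning is slow.}
Let player 2 play the number $t$ in round $t$, for $t=1,\dots,n$. A
confined learner receives $-1$ in round $t$ unless it plays some $a<t$
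with $(a,I)\in Z$ for a window $I\ni t$.

Expose $Z$ gradually. When the learner plays $a$ in round $t$, examine
the pairs $(a,I)$ with $I\ni t$. For a fixed window $I$, at most $|I|$
pairs are ever examined, and each newly examined pair is in $Z$ with
conditional probability $\delta/|I|$. So with probability at least
$1-\delta$, none of them is in $Z$. It follows that the learner wins
round $t$ with probability at most $2(k+1)\delta=1/16$.

Conditioned on the game being in $\mathcal C$, this probability is at
most $1/15$, and the expected loss is at least $13n/15$. By
Lemma~\ref{le:hide}, $\Lambda(1/2)\ge13n/15-n/2\ge n/3$.

Finally, \eqref{eq:copy} gives $S(1/4)=O(\sqrt n\log^2n)$. Taking
$\eps=\eta=1/4$ in the two theorems proves the last claim.
\end{proof}

Our last family turns an arbitrary win/lose game into a fair match.

\begin{fam}
Let $f$ be a finite $0/1$ matrix. In its \emph{two-board match}, each
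player picks a row for one board and a column for the other. The payoff
of $(i,j)$ against $(i',j')$ is $f(i,j')-f(i',j)$. There is also a dud,
which loses $1$ to every other action and draws against itself.

\emph{Hidden from player 1:} the matrix $f$, from a known class
$\mathcal M$, and the labeling of the pairs.
\end{fam}

The \emph{Littlestone dimension} of a class of $0/1$ functions is the
least number of mistakes with which a deterministic online predictor
can learn every member~\cite{Lit}. For a matrix we take the larger of
the dimensions of its rows and of its columns. We use two known facts.
\begin{enumerate}
\item[(F1)] For a class of dimension at most $d$ and any $k$, there are
at most $\sum_{i\le d}\binom ki$ online predictors, which see only the
inputs, such that on any $k$ inputs each member of the class is
reproduced exactly by one of them~\cite{BPS}.
\item[(F2)] A matrix of dimension $d\ge1$ has rows $i_1,\dots,i_L$ and
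columns $j_1,\dots,j_L$, with $L=\lfloor\log_2d\rfloor$, such that
$f(i_s,j_t)=1$ exactly when $s\ge t$ (Shelah and Hodges;
see~\cite[Theorem 3]{ALMM}).
\end{enumerate}

\begin{thm}\label{th:lit}
Consider the two-board matches of $\mathcal M$, with duds. If the
matrices have Littlestone dimension at most $d$, where $d\ge1$, then
\[
\Lambda(\eps)\le\exp\bigl(O(d\eps^{-2}\log(2/\eps))\bigr)
\qquad\text{for all }0<\eps<1.
\]
If their dimensions are unbounded, then $\Lambda(\eps)=\infty$ for all
$\eps<1$. For each $d$, some matrix of dimension at most $d$ has
$\Lambda(\eps)\ge(1-\eps)2^d$.
\end{thm}

\begin{proof}
The pairs $(i_t,j_t)$ in (F2), with $a_0=\bot$, form a $1$-ladder. The
second claim now follows from Theorem~\ref{th:depth}. So does the third,
because the triangular matrix of size $2^d$ has dimension at most $d$.

For the first claim we bound the depth. A bound of this kind is due to
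Assos et al.~\cite{AADDF}; we include a short argument. By (F1), on any
$k\ge d$ inputs the functions $u(a,\cdot)$ are reproduced by a fixed set
of $M\le1+(ek/d)^{2d}$ online predictors with values in $[-1,1]$.

Suppose that there is an $\eps$-ladder of length $2^{k+1}-1$. Arrange its
rungs in a complete binary search tree. Descend the tree using fair signs
$\xi_1,\dots,\xi_k$, where $+1$ leads to higher rungs. Before step $i$,
draw $b_i$ from the current rung. At the leaf, draw $a$ from its rung.
The ladder property and antisymmetry give $\E[\xi_iu(a,b_i)]\ge\eps$ for
every $i$.

For a fixed predictor with outputs $p_i$, the sum $\sum_i\xi_ip_i$ is a
martingale with increments in $[-1,1]$. The expected maximum of $M$ such
sums is at most $\sqrt{2k\ln M}$. Hence $\eps k\le\sqrt{2k\ln M}$, which
gives $k=O(d\eps^{-2}\log(2/\eps))$. Apply this with margin $\eps/2$, and
then Theorem~\ref{th:depth} with $\eta=\eps/2$.
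\end{proof}

\section{Conclusions and future research}

For families with countable action sets and bounded payoffs, we showed
that the cost of approximate BL-WoLF learning is polynomially equivalent
to the streak number, up to an arbitrarily small change in precision.
The quadratic dependence is optimal. With a finite payoff set, the
infimum of the achievable precisions is determined by the expected
payoffs. For families with duds, the cost is polynomially equivalent to
depth. For families with a common value and a finite payoff set, the
guaranteed costs are given exactly by defeat trees.

We have not characterized nonguaranteed learnability with precision
exactly zero, and bounded streak numbers do not imply it. Two-armed
bandits have $S(\eps)\le2$ for every $\eps>0$. Their optimal loss is
bounded when payoffs are deterministic, and unbounded when payoffs are
Bernoulli~\cite{ACFS}. Other open questions are the best powers of $\eta$
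in Theorems~\ref{th:main} and~\ref{th:depth}, whether the square is
needed for symmetric games, and which families admit efficient
strategies for ending streaks.

\end{document}
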